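# A Tight Bound on the Number of Sequential Steps for Solving the Markov Decision Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many sequential steps a strongly polynomial algorithm needs to solve the Markov decision problem (MDP) with $n$ states, $k$ actions per state and a fixed rational discount factor $0<\theta<1$. Here "strongly polynomial" means polynomially many operations from $\{+,-,\times,/,\le\}$, with exact division, on numbers of polynomial bit size. A *round* consists of branch-free arithmetic followed by one batch of comparisons. We prove that every such algorithm, even a randomized one, needs $\Omega(n\log k/\log(nk))$ rounds, and we give a deterministic one that uses at most $\lceil n\log k/\log(nk)\rceil$. For two actions, the $n$ eliminating steps of Ye's method can therefore be replaced by $O(n/\log n)$ rounds, and this order is optimal. The lower bound uses no complexity assumption. It also bounds the parallel time of strongly polynomial algorithms for linear programming. In the real-number model it holds for algorithms that make polynomially many tests of polynomial degree per round.

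## 1 Introduction

The cost of an algorithm has two aspects: how many operations it performs, and how many of them must wait for one another. This paper concerns the second.

A statement about either aspect needs a model. In the *real-number (BSS) model* [3], each of the operations $+,-,\times,/,\le$ has unit cost. An algorithm is *strongly polynomial* in the Turing sense [6] if

- the number of these operations is polynomial in the number of data entries, and
- on rational data, every number it computes has bit size polynomial in that of the input.

We use the term in this sense. Division is exact. Division with remainder of arbitrarily long integers is not a basic operation. The second requirement is usually regarded as a technical burden on the designer; see [4] for the work needed to meet it in interior-point methods. We turn it into a source of lower bounds.

Many strongly polynomial algorithms for classes of linear programs (LP) follow a plan of Tardos [18]. A *major step* does some exact linear algebra, solves an approximate problem, and thereby fixes one variable. The major steps come one after another, and there are about as many as there are variables. We ask whether such a long chain is necessary.

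The closest earlier result is due to Mulmuley [11]. He proved that a parallel machine without bit operations needs time $\Omega(\sqrt n)$ for minimum-cost flow on $n$ nodes, even with $2^{c\sqrt n}$ processors for a small constant $c>0$. His bound tolerates parity tests and one-bit shifts, and [16] adds further operations. The method is to find a line of instances with exponentially many optimal solutions and to count the pieces into which an algorithm can cut that line. The square root arises because degrees may double at every step. If degrees are assumed to stay polynomial, as in Koiran's weak model [8], the same count gives a nearly linear bound.

We use this counting method with two additions. First, we prove that the bit-size requirement itself forces polynomial degree on most inputs of a suitable family. Second, we allow the algorithm to read the exponent and the leading digits of its numbers and to process them at no cost. This accounts for any approximate solver applied to rounded data. The resulting bound is nearly linear and is tight. Unlike Mulmuley's, it needs a hypothesis on sizes or degrees.

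Throughout, $\log$ has base 2, and norms of vectors are maximum norms unless marked otherwise.

## 2 The Markov Decision Problem

There are states $i=1,\dots,n$ and actions $a=0,\dots,k-1$, where $k\ge2$. Action $a$ at state $i$ has cost $c_{ia}$ and a probability vector $\mathbf p_{ia}\in\mathbb R^n$. The MDP is the linear program

$$\text{maximize }\sum_i y_i\quad\text{subject to}\quad s_{ia}(\mathbf y):=c_{ia}+\theta\,\mathbf p_{ia}^T\mathbf y-y_i\ge0\quad\text{for all }i,a.$$

We use the following standard facts [14]. The optimum $\mathbf y^*$ is the unique solution of

$$y_i=\min_a\,(c_{ia}+\theta\,\mathbf p_{ia}^T\mathbf y),\qquad i=1,\dots,n.\tag{1}$$

A *policy* $\pi$ picks one action at each state. Its value $\mathbf y^\pi$ is the solution of the equations $s_{i\pi(i)}(\mathbf y)=0$, and $\mathbf y^\pi\ge\mathbf y^*$. Call an action *optimal* if $s_{ia}(\mathbf y^*)=0$. A policy is optimal exactly when all its actions are. To solve the MDP is to find an optimal policy.

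Ye [19] showed that, for fixed $\theta$, the MDP can be solved with polynomially many real-number operations. His interior-point method takes at most $(k-1)n$ major steps, each of which eliminates a nonoptimal action. Policy iteration is also strongly polynomial for fixed $\theta$ [20] and takes $O(nk)$ iterations [15]. Graur, Sidford and Tu [5] replaced Ye's major step by a policy evaluation and an approximate solve. By choosing the policy at random, they reduced the expected number of steps to $n$ times a polylogarithm.

The table compares these counts for fixed $\theta$. The last two entries count rounds, and one round suffices for a major step of the kind used in [5] (see Lemma 7).

| Ye [19] | Policy iteration [15] | Randomized elimination [5] | New upper bound | New lower bound |
|---|---|---|---|---|
| $(k-1)n$ | $O(nk)$ | $\tilde O(n)$ | $\left\lceil\frac{n\log k}{\log(nk)}\right\rceil$ | $\Omega\left(\frac{n\log k}{\log(nk)}\right)$ |

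The known obstacles to a fast parallel solution are of other kinds. The MDP is P-complete [13], which excludes polylogarithmic time only conditionally. Kaul and Végh [7] proved an exponential lower bound for path-following methods, with $\theta$ extremely close to 1.

Our lower bound holds for every strongly polynomial algorithm and every fixed rational $\theta\in(0,1)$. In the hard instances, all transition probabilities lie between $\frac1{2n}$ and $\frac3{2n}$, and only one cost coefficient is unknown to the algorithm. Our upper bound evaluates polynomially many policies per round. It saves rounds and does not improve the total operation count.

## 3 Rounds, Bit Sizes and Degrees

### 3.1 The model

Fix $n,k,\theta$ and an integer precision $\beta\ge1$. Let

$$\mathbb F=\{u2^e:\ u,e\in\mathbb Z,\ |u|\le2^\beta\},$$

and let $\mathrm{fl}(x)$ be the largest element of $\mathbb F$ not exceeding $x$. Then $\mathrm{fl}(x)$ determines the sign of $x$, and it determines $\lfloor x\rfloor$ when $|x|\le2^\beta$. Distinct positive elements of $\mathbb F$ differ by a factor of at least $1+2^{-\beta}$.

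In one *round*, an algorithm does two things.

1. It executes a list of arithmetic operations on the data, on constants, and on numbers computed earlier. It never divides by zero.
2. It *reads* a list of these numbers, receiving the answer $\mathrm{fl}(x)$ for each number $x$.

The two lists, the constants, the decision to stop and the output policy may depend in any way on the answers of earlier rounds and on random bits. An *operation* is an arithmetic operation or a read. The sequence of answers is the *transcript*.

A comparison is a subtraction followed by a read. Hence a parallel algorithm over $\{+,-,\times,/,\le\}$ that runs in time $T$ uses at most $T$ rounds. A round can do much more than one parallel step, since its arithmetic may have any depth and the work on the answers is free.

A rational function of one variable has *degree* at most $D$ if it is a quotient of two polynomials of degree at most $D$. Once the random bits and earlier answers are fixed, each number read is a rational function of the data. We say that this number has degree at most $D$ if it does so as a function of any one cost coefficient, the other data being held fixed. For example, the reduced costs $s_{ia}(\mathbf y^\pi)$ have degree at most 1.

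**Lemma 1** *Let $f$ be a real rational function of degree at most $D$. Suppose $\mathrm{fl}(f)$ takes at most $v$ values at those points of a finite set $X\subset\mathbb R$ where $f$ is defined. Then there are at most $(v+1)D$ "cut points" such that $\mathrm{fl}(f)$ is defined and constant on $X\cap J$ for every interval $J$ containing no cut point.*

Proof. We may assume $f$ is not constant. Let $V$ be the set of values. Cut at the real poles of $f$ and at the real solutions of $f=\tau$ for $\tau\in V$. On $J$ each $f-\tau$ has constant sign. For $x\in X\cap J$ we have $\mathrm{fl}(f(x))=\max\{\tau\in V:\tau\le f(x)\}$, which is therefore constant. ∎

### 3.2 Short numbers have low degree

For a fraction $u/v$ in lowest terms, put $\mathrm{ht}(u/v)=\log\max(|u|,|v|)$. This is at most its bit size.

For $f$ of degree $d$ it is classical that $\mathrm{ht}(f(x))=d\,\mathrm{ht}(x)+O_f(1)$; see [17]. The error term can be exponential in the number of operations that compute $f$, so this says nothing about inputs of polynomial length. We need a version that does, and we obtain it by averaging. (Degrees of strongly polynomial computations also appear in [1], for a different purpose.)

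Let $v_p$ denote the $p$-adic valuation.

**Lemma 2** *Let $U\in\mathbb Z[w]$ have degree at most $d$ and a coefficient not divisible by the prime $p$. Let $I$ consist of $N$ consecutive integers. Then there is a set $I_p\subset I$ with $|I_p|\le d$ such that*

$$\sum_{w\in I\setminus I_p}v_p(U(w))\le\frac{dN}{p-1}.$$

Proof. Write $U=b\prod_j(w-r_j)$ and extend $v_p$ to a splitting field. Gauss's lemma gives $v_p(b)+\sum_j\min\{0,v_p(r_j)\}=0$. If $v_p(r_j)<0$ and $w$ is an integer, then $v_p(w-r_j)=v_p(r_j)$. Hence

$$v_p(U(w))=\sum_{j:\,v_p(r_j)\ge0}v_p(w-r_j).$$

For each $j$ in this sum, choose $w_j\in I$ maximizing $v_p(w_j-r_j)$, and let $I_p$ be the set of these points. For $w\in I$,

$$v_p(w-w_j)\ge\min\{v_p(w-r_j),v_p(w_j-r_j)\}=v_p(w-r_j).$$

Finally, $\sum_{w\in I\setminus\{w_j\}}v_p(w-w_j)=v_p(N_1!\,N_2!)$, where $N_1+N_2=N-1$. By Legendre's formula this is at most $N/(p-1)$. Sum over $j$. ∎

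**Lemma 3** *Let $W\ge8$. Let $f$ be computed by at most $W$ arithmetic operations from a variable $w$ and rational constants of height at most $2^W$. Let $I$ consist of $N\ge2^{25W^2}$ consecutive integers, at none of which the computation divides by zero. Then*

$$\deg f\le\max_{w\in I}\mathrm{ht}(f(w)).$$

Proof. Assume $d=\deg f\ge1$. Represent each intermediate result as a quotient $F_0/G_0$ of integer polynomials, without cancelling. Let $\|\cdot\|_1$ be the sum of the absolute values of the coefficients. One operation at most doubles the largest degree seen so far. It also at most doubles the largest value of $1+\log\max(\|F_0\|_1,\|G_0\|_1)$. These two quantities therefore stay at most $2^W$ and $2^{2W+1}$.

Now write $f=F/G$, where $F$ and $G$ have no common factor in $\mathbb Z[w]$ other than $\pm1$. Mignotte's inequality [10] states that a divisor $F$ of a nonzero $F_0$ in $\mathbb Z[w]$ satisfies $\|F\|_1\le2^{\deg F}\|F_0\|_1$. Thus

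$$d\le2^W,\qquad\log\max(\|F\|_1,\|G\|_1)\le2^{2W+2}.$$

Let $Z$ be the resultant of $F$ and $G$. If one of them is constant, let $Z$ be that constant instead. Then $Z\ne0$, and $\gcd(F(w),G(w))$ divides $Z$ for every integer $w$. The Sylvester matrix has at most $2d$ rows, so

$$\log|Z|\le E:=2^{3W+3}.$$

Hence $Z$ has at most $E$ prime divisors. Since $\log x/(x-1)$ is decreasing,

$$\sum_{p\mid Z}\frac{\log p}{p-1}\le\sum_{j=1}^E\frac{\log(j+1)}j\le(3W+4)^2.\tag{2}$$

For each prime $p\mid Z$, one of $F,G$ has a coefficient not divisible by $p$. Apply Lemma 2 to that polynomial and delete $I_p$ from $I$. Next choose one of $F,G$ of degree $d$, and delete all integers within distance $N/(8d)$ of its complex roots. In all we delete at most $dE+N/4+d\le N/2$ integers.

Every remaining $w$ satisfies $\max(|F(w)|,|G(w)|)\ge(N/(8d))^d$. By Lemma 2 and (2), the average of $\log\gcd(F(w),G(w))$ over the remaining integers is at most $2d(3W+4)^2$. For one of them, therefore,

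$$\mathrm{ht}(f(w))\ge d\left(25W^2-W-3-2(3W+4)^2\right)\ge d.\qquad∎$$

## 4 A Family of MDPs That Extract Digits

Parametric linear programs with exponentially many optimal bases go back at least to Murty [12]. We need such a family among MDPs with a given discount factor, and we need its parameters to form widely separated clusters.

### 4.1 Constructing the family

The first lemma realizes negative coefficients as small deviations from uniform transitions. Values are measured relative to a reference state, a device also used in [7].

**Lemma 4** *Let $0<\theta<1$ and $R\ge1$. Define $z_1,\dots,z_{n-1}$ by*

$$z_i=\min_a\Big(\alpha_{ia}+\sum_{j<i}\omega_{iaj}z_j\Big),\qquad\text{where }\sum_j|\omega_{iaj}|\le R.\tag{3}$$

*Put $\rho=\theta/(2nR)$. There is an $n$-state MDP with costs $c_{ia}=\rho^i\alpha_{ia}$ for $i<n$ whose optimal actions at these states are the minimizers in (3). Its transition probabilities lie in $[\frac1{2n},\frac3{2n}]$ and do not depend on $\alpha$.*

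Proof. Let $\mathbf e_j$ be the unit vectors and $\mathbf e$ their sum. At state $n$, every action has cost 0 and transition vector $\mathbf e/n$. For $i<n$ put

$$\mathbf p_{ia}=\frac{\mathbf e}n+\frac1\theta\sum_{j<i}\rho^{i-j}\omega_{iaj}(\mathbf e_j-\mathbf e_n).$$

The entries sum to 1, and each differs from $1/n$ by at most $\rho R/\theta=1/(2n)$. Define

$$y_n=\frac{\theta}{n(1-\theta)}\sum_{i<n}\rho^iz_i,\qquad y_i=y_n+\rho^iz_i\quad(i<n).$$

Then $y_n=\theta\,\mathbf e^T\mathbf y/n$, and for $i<n$,

$$c_{ia}+\theta\,\mathbf p_{ia}^T\mathbf y=y_n+\rho^i\Big(\alpha_{ia}+\sum_{j<i}\omega_{iaj}z_j\Big).$$

Thus $\mathbf y$ solves (1), with the same minimizers as (3). ∎

Let $n\ge4$ and define

$$K=2^{\beta+4}k,\qquad h=\begin{cases}n-2,&k=2,\\ \lfloor(n-2)/2\rfloor,&k>2,\end{cases}\qquad\Lambda=\Big\{\sum_{i=1}^ha_iK^{h-i}:\ a_i\in\{0,\dots,k-1\}\Big\}.\tag{4}$$

The set $\Lambda$ has $k^h$ elements.

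**Lemma 5** *There is a family $\mathcal M(\lambda)$ of MDPs as in Lemma 4, with $R=8kK$, in which one cost equals $\rho\lambda$ and all other data are fixed, and which has the following property. If $\lambda=\bar\lambda+\xi$ with $\bar\lambda\in\Lambda$ and $0\le\xi\le1/8$, then any optimal policy of $\mathcal M(\lambda)$ determines $\bar\lambda$.*

Proof. Let $z_1=\min\{\lambda,K^h,\dots,K^h\}$, which equals $\lambda$ in the stated range. Let $a_1,\dots,a_h$ be the digits of $\bar\lambda$, and put

$$u_1=K^{1-h}z_1,\qquad u_{i+1}=K(u_i-a_i).$$

Then $u_h=a_h+\xi$. Backward induction, using $k/K\le1/8$, gives $0\le u_i-a_i\le1/8$ for all $i$.

*Case $k>2$.* For $i=1,\dots,h$ introduce two variables

$$v_i=\min_a\,(a^2-2au_i),\qquad v_i'=\min_a\,\big(a^2-2au_i+\tfrac12(u_i-a)\big).$$

The minimizers are the actions nearest to $u_i$ and to $u_i+\frac14$, respectively. Both are uniquely $a_i$. Hence $u_{i+1}=2K(v_i'-v_i)$. Substituting this expression for $u_{i+1}$ gives a recursion of the form (3) in $z_1,v_1,v_1',\dots,v_h,v_h'$. Its coefficients do not depend on the digits, and its weights have absolute sum at most $8kK$. If one variable is left over, set it to zero. The minimizing actions are the digits.

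*Case $k=2$.* Here one variable per digit suffices. Put

$$b_i=\tfrac12\sum_{j=i}^hK^{i-j}\in[\tfrac12,1),\qquad t_i=u_i-b_i,\qquad\sigma_i=2a_i-1.$$

Then $t_i$ is nonzero with sign $\sigma_i$. For $i<h$ we have $t_i=\sigma_i/2+t_{i+1}/K$, so $|t_i|=\frac12+\sigma_it_{i+1}/K$. Use the tent-map recursion

$$\hat t_1=K^{1-h}z_1-b_1,\qquad v_i=\min\{\hat t_i,-\hat t_i\},\qquad\hat t_{i+1}=-K(v_i+\tfrac12).$$

It has the form (3) in $z_1,v_1,\dots,v_h$. By induction, $\hat t_1=t_1$ and $\hat t_{i+1}=\sigma_it_{i+1}$. The minimizing actions thus give $\sigma_1,\sigma_1\sigma_2,\dots,\sigma_{h-1}\sigma_h$, and these determine the digits. ∎

### 4.2 What one round can learn

A read returns $\beta$ digits and an unbounded exponent. On the set $\Lambda$, almost all of this is predictable: the next bound does not depend on $\beta$.

**Lemma 6** *Let $X=\Lambda+\xi$ for a real $\xi$, and let $q,D\ge1$. Let $f_1,\dots,f_q$ be real rational functions of degree at most $D$. The vector $(\mathrm{fl}(f_1(x)),\dots,\mathrm{fl}(f_q(x)))$ takes at most $15hkqD^3$ values at the points $x\in X$ where it is defined.*

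Proof. A *cluster of depth $i$* is the set of points of $X$ with prescribed first $i$ digits. Its diameter is at most $kK^{h-i-1}$. Its distance from the rest of $X$ is at least $K^{h-i}/2$.

Consider one nonconstant function $f$. It has at least one and at most $2D$ complex zeros and poles, counted with multiplicity. For each such $r$, *mark* a point $x_r\in X$ nearest to $r$. Every unmarked point lies in a maximal cluster containing no marked point. The parent of such a cluster contains a marked point, so there are at most $2Dh(k-1)$ such clusters.

Let $S$ be one of them, of depth $i$. For $x\in S$ and every zero or pole $r$,

$$|x-r|\ge\tfrac12|x-x_r|\ge\tfrac14K^{h-i}.$$

This exceeds the diameter of $S$, so $f$ has constant nonzero sign on $S$. Moreover, $|x'-r|/|x-r|\le1+4k/K$ for $x,x'\in S$. Therefore $\ln|f|$ varies on $S$ by at most

$$8Dk/K=D\,2^{-\beta-1}.$$

Since $\ln(1+2^{-\beta})\ge2^{-\beta-1}$, the interval spanned by $f(S)$ contains at most $D+1$ elements of $\mathbb F$. So $\mathrm{fl}(f)$ takes at most $D+2\le3D$ values on $S$.

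Including the marked points, $\mathrm{fl}(f)$ takes at most $6h(k-1)D^2+2D\le6hkD^2$ values on $X$. Lemma 1 gives at most $7hkD^3$ cut points for $f$. The cut points of all $q$ functions divide the line into at most $14hkqD^3+1$ points and open intervals. Each of these contributes at most one vector. ∎

## 5 Complexity to Find an Optimal Policy

### 5.1 Lower bounds

We begin with the real-number model. The following theorem permits real constants, any amount of arithmetic, and any precision $\beta$ fixed in advance of the data.

**Theorem 1** *Let $0<\theta<1$, $n\ge4$ and $k\ge2$, and let $h$ be as in (4). Suppose a randomized algorithm reads, in round $t$, at most $q_t\ge1$ numbers, each of degree at most $D_t\ge1$. If it solves each MDP within $T$ rounds with probability at least $1/2$, then*

$$\sum_{t=1}^T\log\big(15nk\,q_tD_t^3\big)\ge h\log k-1.$$

Proof. Run the algorithm on $\mathcal M(\lambda)$ with $\lambda$ uniform in $\Lambda$, and fix the random bits. A transcript of $t-1$ rounds determines the functions of $\lambda$ read in round $t$. By Lemma 6 it has at most $15hkq_tD_t^3$ continuations. Each final transcript yields one policy, and by Lemma 5 this policy is optimal for at most one $\lambda\in\Lambda$. The success probability is thus at most $k^{-h}\prod_t(15hkq_tD_t^3)$. Average over the random bits and use $h\le n$. ∎

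We now remove the assumption on degrees. In the next theorem, the bounds on operations and sizes are required for every outcome of the random bits.

**Theorem 2** *For every rational $\theta\in(0,1)$ and integer $\kappa\ge1$ there is a $W_0$ with the following property. Let $n\ge10$, $k\ge2$, and let $W\ge\max\{nk,\beta,W_0\}$ be an integer. Suppose that, on each rational MDP with $n$ states, $k$ actions and bit size $L$, a randomized algorithm*

1. *performs at most $W$ operations,*
2. *uses only rational numbers, constants included, of bit size at most $L^\kappa$, and*
3. *finds an optimal policy within $T$ rounds with probability at least $1/2$.*

*Then*

$$T\ge\frac{n\log k}{150\,\kappa\log W}.$$

Proof. *The instances.* Let $M=2^{W^3}$. For $\bar\lambda\in\Lambda$, the *block* of $\bar\lambda$ consists of the integers

$$w=8M\bar\lambda+j,\qquad0\le j<M.$$

To $w$ we assign the instance $\mathcal M(w/(8M))$. Multiply all costs by a common denominator that is independent of $w$. This preserves the optimal policies. All costs are now integers, and the only varying one is $Cw$ for a fixed integer $C$.

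There are $O(W^2)$ data entries. By the formulas in Lemmas 4 and 5, each entry, and also $C$, has bit size $O(\log M+n\log(nkK))=O(W^3)$. The implied constants depend only on $\theta$. We choose $W_0\ge30$ so large that

$$L\le W^6\qquad\text{and}\qquad B:=W^{6\kappa}\le2^W.$$

On these instances, every number used has height at most $B$.

*Most inputs share their transcript with a long interval.* Fix the random bits, and stop the algorithm after $T$ rounds. Given the earlier answers, a number read is a function of $w$ computed by at most $W$ arithmetic operations: at most $W-1$ by the algorithm, and one for $Cw$. Its degree is therefore at most $2^W$.

Its value is zero or has absolute value in $[2^{-B},2^B]$. Hence there are at most $2^{\beta+1}B+3<2^{2W+2}$ possible answers. By Lemma 1, one read divides an interval of inputs having the same earlier answers into at most $2^{3W+3}+1\le2^{4W}$ intervals having the same new answer.

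There are at most $W$ reads. So each block is divided into at most $2^{4W^2}$ intervals, on each of which the transcript is constant. Call $w$ *good* if its interval contains at least $2^{25W^2}$ integers. A block has at most $2^{29W^2}\le M/4$ elements that are not good.

*Good inputs have low degree.* Let $w$ be good, and let $f$ be the function behind a number read on input $w$. The algorithm computes the same $f$ throughout the interval of $w$, always with a result of height at most $B$. Lemma 3 gives $\deg f\le B$.

*Counting.* Fix $j$ and let $\bar\lambda$ vary, so that $\lambda$ ranges over $\Lambda+j/(8M)$. Degrees in $\lambda$ and in $w$ agree. By Lemma 6, the good inputs among these produce at most

$$(15hkWB^3)^T\le W^{21\kappa T}$$

transcripts. By Lemma 5, each transcript is correct for at most one $\bar\lambda$. Averaging over $j$, $\bar\lambda$ and the random bits, we obtain

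$$\tfrac12\le\tfrac14+k^{-h}W^{21\kappa T}.$$

Since $h\ge(n-3)/2$ and $n\ge10$,

$$21\kappa T\log W\ge h\log k-2\ge\tfrac{n-7}2\log k\ge\tfrac n7\log k.\qquad∎$$

The varying cost is an integer and all other data are fixed. The proof therefore also covers algorithms that receive numerators and denominators separately and keep fractions unreduced, as in [4].

The size condition is essential for these instances. Let $k=2$ and $\phi(x)=3x^2-2x^3$. For $a\in\{0,1\}$ and $|x-a|\le1/5$, we have $|\phi(x)-a|\le4|x-a|^2$. So $O(\log(h\log K))$ iterations of $\phi$ recover $a$ to within $K^{-h-1}$. If we use these approximate digits in $u_{i+1}=K(u_i-a_i)$, the error in every $u_i$ stays below $2K^{-2}$. Thus polynomially many real operations and a single round find all the digits, at the price of exponentially long numbers.

### 5.2 Eliminating many actions in one round

In this subsection $\theta\in(0,1)$ is a fixed rational, and implied constants may depend on it. The next lemma is the elimination argument of [19, 20, 15, 5], arranged so that all its comparisons can be made at once.

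**Lemma 7** *Given a policy $\pi$, one round suffices either to certify that $\pi$ is optimal or to name a nonoptimal action of $\pi$. The round uses $O((nk)^2)$ comparisons of degree at most 1, and $O(n^3k)$ comparisons that involve neither $\pi$ nor the costs. All its work, including that on the answers, is strongly polynomial.*

Proof. Let $H=\lceil1/(1-\theta)\rceil$ and $\epsilon=1/(8H^3)$. Compute $\mathbf y^\pi$ by Cramer's rule. Berkowitz's algorithm [2] evaluates the determinants with polynomially many additions, subtractions and multiplications, without branching and on numbers of polynomial size. Put $r_{ia}=s_{ia}(\mathbf y^\pi)$.

Now determine the sign of $r_{ia}+\tau r_{i'a'}$ for all pairs of actions and all multiples $\tau$ of $\epsilon$ in $[-1,H]$. Also compare every transition probability with every multiple of $\epsilon/n$ in $[0,1]$. The rest of the procedure uses only these answers.

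The tests with $\tau=0$ and $\tau=-1$ locate the least $r_{ia}$ and give its sign. Write this least value as $-\Delta$. We have $\Delta\ge0$, since $r_{i\pi(i)}=0$. If $\Delta=0$, then $\mathbf y^\pi$ solves (1) and $\pi$ is optimal.

Otherwise put $\mathbf d=(\mathbf y^*-\mathbf y^\pi)/\Delta\le\mathbf0$. By (1),

$$d_i=\min_a\,(r_{ia}/\Delta+\theta\,\mathbf p_{ia}^T\mathbf d).\tag{5}$$

An action with $r_{ia}=-\Delta$ shows that $\|\mathbf d\|\ge1$. Also $d_i\ge-1-\theta\|\mathbf d\|$ for all $i$, so $\|\mathbf d\|\le H$. Equation (5) remains true if each $r_{ia}/\Delta$ is replaced by $\min\{r_{ia}/\Delta,H\}$. Indeed, a term that changes is positive both before and after, while $d_i\le0$.

Round these clipped costs down to multiples $\tilde r_{ia}$ of $\epsilon$. Round the entries of $\mathbf p_{ia}$ down to multiples of $\epsilon/n$, obtaining $\tilde{\mathbf p}_{ia}$. The answers determine all the rounded data. The map

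$$\Phi(\mathbf x)_i=\min_a\,(\tilde r_{ia}+\theta\,\tilde{\mathbf p}_{ia}^T\mathbf x)$$

is a $\theta$-contraction, and $\|\Phi(\mathbf d)-\mathbf d\|\le\epsilon+\epsilon H\le2\epsilon H$. Take a constant $t$ with $\theta^t\le\epsilon$, and compute $\hat{\mathbf d}=\Phi^t(\mathbf0)$. Then

$$\|\hat{\mathbf d}-\mathbf d\|\le\theta^tH+2\epsilon H^2\le3\epsilon H^2.$$

Let $i$ minimize $\hat d_i$. Then $d_i\le-\|\mathbf d\|+6\epsilon H^2$, and so

$$\frac{s_{i\pi(i)}(\mathbf y^*)}\Delta=\theta\,\mathbf p_{i\pi(i)}^T\mathbf d-d_i\ge(1-\theta)\|\mathbf d\|-6\epsilon H^2\ge\frac1H-\frac3{4H}>0.$$

Hence the action $\pi(i)$ is not optimal. ∎

Graur, Sidford and Tu [5] apply such a step to one random policy. We apply it to every member of a hitting set. A *box* in a product of finite sets is a product of subsets, and its *density* is the fraction of all points that it contains. We use the following theorem of Linial, Luby, Saks and Zuckerman [9].

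> Given $\mu,n$ and $\eta\in(0,1)$, one can construct deterministically, in time polynomial in $\mu n/\eta$, a subset of $\{1,\dots,\mu\}^n$ that meets every box of density at least $\eta$.

**Theorem 3** *Fix a rational $\theta\in(0,1)$. For every integer $g\ge2$, a deterministic algorithm over $\{+,-,\times,/,\le\}$ solves the MDP in at most*

$$\left\lceil\frac{n\log k}{\log g}\right\rceil$$

*rounds. Its total work, including that on the answers, is $(nkg)^{O(1)}$. Its numbers have polynomial bit size, and its comparisons have degree at most 1. If the work of choosing policies is not bounded, $O(g(nk)^3)$ comparisons per round suffice.*

Proof. Keep a set $A_i$ of surviving actions at each state, initially all $k$ of them. In each round, choose a set $\Pi\subset\prod_iA_i$ of policies that meets every box of density at least $1/g$ in $\prod_iA_i$. Apply Lemma 7 to all $\pi\in\Pi$ at once. If one of them is optimal, stop. Otherwise delete all the named actions.

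No optimal action is ever deleted, so the new product is nonempty. It is a box that misses $\Pi$, so its density in the old product is less than $1/g$. After $t\ge1$ unsuccessful rounds, therefore, $1<k^ng^{-t}$. This gives the bound on rounds.

To construct $\Pi$, take the set of [9] with $\mu=2nk$ and $\eta=1/(2g)$. Map its $i$th coordinate onto $A_i$ by reduction modulo $|A_i|$. Each action has at least $(1-\frac1{2n})\mu/|A_i|$ preimages. A box of density at least $1/g$ thus pulls back to a box of density at least $(1-\frac1{2n})^n/g\ge\eta$, which is met.

For the last assertion, note that there are at most $2^{nk}$ boxes. A sample of $gnk$ independent uniform policies misses a given box of density at least $1/g$ with probability at most $e^{-nk}$. Hence a suitable $\Pi$ of size at most $gnk$ exists. ∎

Taking $W$ polynomial in Theorem 2 and $g=nk$ in Theorem 3 gives the main result.

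**Corollary 1** *Fix a rational $\theta\in(0,1)$. Every strongly polynomial algorithm for the MDP with $n\ge10$ states and $k\ge2$ actions needs*

$$\Omega\left(\frac{n\log k}{\log(nk)}\right)$$

*rounds, and hence at least this much parallel time, even if it is randomized. A deterministic strongly polynomial algorithm attains this order of rounds.*

The lower bound also holds for every strongly polynomial LP algorithm, on programs with $n$ variables and $nk$ inequalities, since one more round turns $\mathbf y^*$ into an optimal policy. It is $\Omega(n/\log n)$ for $2n$ inequalities and $\Omega(n)$ for $n^2$ inequalities.

For two actions, Theorems 1 and 3 agree in the leading constant as well.

**Corollary 2** *Fix a rational $\theta\in(0,1)$ and let $k=2$. Allow $q$ reads of degree at most $D\ge1$ per round, at any precision fixed in advance, with no bound on other work. If $\log(nD)=o(\log q)$ and $\log q=o(n)$, then the least number of rounds that solves the MDP is*

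$$(1+o(1))\,\frac n{\log q}.$$

Proof. Theorem 1 gives $T\ge(n-3)/\log(30nqD^3)$. For the upper bound, use Theorem 3 with $g=\Theta(q/n^3)$. ∎

Ye's method [19] is stated in the real-number model, without a bound on sizes or degrees. For algorithms of that generality our conclusion is weaker. Substituting $D_t=(nk)^{O(t)}$ in Theorem 1 gives a bound of Mulmuley's square-root type, which we do not claim is tight.

**Corollary 3** *Let $0<\theta<1$ and $n\ge10$. A real-number algorithm for the MDP that reads polynomially many numbers per round, and whose degrees grow by at most a polynomial factor per round, needs $\Omega\big(\sqrt{n\log k/\log(nk)}\big)$ rounds.*
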